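\documentclass[onecolumn,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\begin{document}

\title{Global design of linear time-invariant output feedback for multivariable systems with quasi-colored control-dependent multiplicative noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies mean-square optimal control by linear time-invariant output feedback when the control passes through independent parallel channels with random finite impulse responses. The map from the inputs to the measurement need not be minimum-phase or left-invertible. We assume rank conditions on the unit circle and left-invertibility of the map from the control to the controlled output. A channel is called hidden if no stable causal filter isolates it in the measurement. The optimal cost over controllers of all orders is the limit of costs obtained from coupled modified algebraic Riccati equations. It is attained, for instance, when the disturbance can imitate every hidden channel. Without hidden channels the equations reduce to a single one, which extends a known separation theorem. With one hidden channel they can have arbitrarily many solutions that are poor local minima. Nevertheless, for a fixed number of hidden channels and nonredundant measurements, the problem is solved globally to accuracy $\varepsilon$ in time polynomial in the size of the data, $\log(1/\varepsilon)$ and $\log\kappa$. Here $\kappa$ bounds the cost and noise sensitivity of the competing controllers, at least one of which must exist. When the disturbance can imitate every hidden channel, any one stabilizing controller supplies $\kappa$, and the guarantee holds against all controllers.
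\end{abstract}

\section{Introduction}

The error made by an actuator or a communication link often scales with the signal that it carries. Multiplicative noise describes this effect, and it is a common model for packet loss, fading and random delay in networked control systems (NCSs) \cite{Elia}.

For white noise, stability of a given loop is decided by the mean-square small gain theorem \cite{LuSkelton}. Optimal state feedback is obtained from a modified algebraic Riccati equation (MARE), and so is optimal output feedback for minimum-phase plants \cite{SuChen}. For other plants, estimation and control interact and the design is nonconvex. Bernstein and Haddad \cite{BH} and De Koning \cite{DK} derived coupled Riccati equations for compensators of fixed order. An iteration for these equations is analyzed by homotopy in \cite{DK}, and a policy iteration is studied numerically in \cite{Gravell}. Another approach replaces the multiplicative noise by additive noise under a power constraint \cite{Elia,Silva}. A problem of this type is convex when a scalar channel has a freely designed encoder and decoder \cite{JRB}, a freedom that is not available here.

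Random delays produce noise with memory. Li, Lu and Su \cite{LLS} modeled it by a random finite impulse response, which they called quasi-colored noise. They proved that one MARE and two explicit observer gains give the optimal linear time-invariant (LTI) controller. Their theorem requires a scalar control and a scalar disturbance. It also requires the map from these signals to the measurement to be minimum-phase and left-invertible, with a rank condition on its leading Markov parameters. Results for several channels in \cite{LLS2,SuNMP} concern stabilizability, and they allow nonminimum-phase zeros that each belong to a single input.

In this work all signals are vectors, and these structural conditions on the measurement are dropped. The difficulty of the problem is governed by the number $h$ of hidden channels, and the setting of \cite{LLS} has one channel and $h=0$. Under Assumptions \ref{A1} and \ref{A2} below, we prove three results.
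\begin{enumerate}[i)]
\item Coupled MAREs characterize stabilizability and give a global minimizer over LTI controllers of all orders (Theorem \ref{T1}). In general the cost carries an arbitrarily small penalty. No penalty is needed if the disturbance can imitate every hidden channel, or if there is one channel and feedback improves on the open-loop cost.
\item For fixed $h$, any number of other channels, and nonredundant measurements, the design is solved globally in time polynomial in the data and in the \emph{number of digits} of accuracy (Theorem \ref{T2}). The time also depends polynomially on $\log\kappa$, where $\kappa$ bounds the cost and sensitivity of the competing controllers.
\item Already for one erasure channel, the equations can have arbitrarily many solutions that are local minima with an arbitrarily poor cost ratio (Theorem \ref{T3}). Thus finding a solution does not certify global optimality.
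\end{enumerate}
The form of the equations follows \cite{BH,DK}. To our knowledge, no global algorithm with a polynomial complexity bound was previously available for this problem, even for white noise. Ours uses the fact that the minimum of a weighted sum of squares is a positive-real function of the weights. This fact is known in network theory and in the theory of composites \cite{Bess,GP}.

Section \ref{S2} states the problem and Section \ref{S3} solves it. Section \ref{S4} treats random delays, Section \ref{S5} constructs the local minima, and Section \ref{S6} concludes. Most lemmas are proved in the appendices.

We write $\rho(\cdot)$ for the spectral radius, $\|\cdot\|_2$ for the $H_2$ norm, $^\dagger$ for the pseudoinverse and $\one$ for a vector of ones. Vector inequalities are entrywise, and $\succeq$ is the semidefinite order. A transfer matrix is called stable if it is rational and proper with all poles in $|z|<1$.

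\section{Problem formulation}\label{S2}

The plant is
\begin{equation}\label{plant}
x(k+1)=Ax(k)+B_1w(k)+B_2u_d(k),\quad z(k)=C_1x(k)+Du_d(k),\quad y(k)=C_2x(k),
\end{equation}
with $x\in\mathbb{R}^n$ and $u_d\in\mathbb{R}^m$. White measurement noise is included by adjoining it to the state. The open-loop transfer matrices are denoted by $P_{zw},P_{zu},P_{yw},P_{yu}$. The controller $u=Ky$ is a proper LTI system of any finite order. Its $j$th output reaches the plant through the channel
\[
u_{d,j}(k)=\sum_{i=0}^{\tau}\omega_{j,i}(k-i)\,u_j(k-i),\qquad j\in\cI=\{1,\dots,m\}.
\]

\begin{assum}\label{A1}
The vectors $w(k)$ and $\omega_j(k)=(\omega_{j,0}(k),\dots,\omega_{j,\tau}(k))^T$ are mutually independent over all $j$ and $k$. Each $w(k)$ has mean zero and covariance $I$. Each $\omega_j(k)$ has mean $\mu_j$ and covariance $\beta_j\ne0$.
\end{assum}

For $m=1$ this is the noise of \cite{LLS}. We state independence, rather than uncorrelatedness, because the control depends on earlier gains.

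Put $\varOmega_i(k)=\diag(\omega_{j,i}(k))_{j\in\cI}$ and store the signals in transit in a buffer:
\[
s_i(k+1)=s_{i+1}(k)+\varOmega_i(k)u(k)\quad(1\le i\le\tau),\qquad u_d(k)=s_1(k)+\varOmega_0(k)u(k),
\]
where $s_{\tau+1}=0$. With $\bar x=(x,s_1,\dots,s_\tau)\in\mathbb{R}^{n+m\tau}$, these equations define constant matrices such that
\begin{equation}\label{aug}
\bar x(k+1)=\bar A\bar x+E_0w+\sum_{j\in\cI}E_j\omega_ju_j,\quad
z=\bar C_1\bar x+\sum_{j\in\cI}G_j\omega_ju_j,\quad y=\bar C_2\bar x .
\end{equation}
The matrix $\bar A$ is block triangular, and its diagonal blocks are $A$ and a nilpotent shift. Let $\bar B$ and $\bar D$ have columns $E_j\mu_j$ and $G_j\mu_j$. Set
\[
W_0=E_0E_0^T,\quad d_0=0,\qquad W_j=E_j\beta_jE_j^T,\quad d_j=\tr(G_j\beta_jG_j^T)\quad(j\in\cI).
\]

\subsection{Mean-square stability}

The loop is \emph{mean-square stable} if, for $w=0$, the second moment of its state tends to zero from every initial state. Let $\cK$ be the set of controllers that achieve this. The plant is \emph{mean-square stabilizable} if $\cK\ne\emptyset$.

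The \emph{nominal system} is obtained from \eqref{aug} by replacing $\omega_ju_j$ with $\mu_ju_j+\beta_j^{1/2}v_j$, where $v_j$ is a new input. Put $v_0=w$. Suppose that $K$ stabilizes the nominal system internally. Let $T_{0j}$ and $T_{ij}$ be the closed-loop maps from $v_j$ to $z$ and to $u_i$, and define
\[
T(K)=[T_{ij}]_{i,j=0}^m,\qquad M_{ij}=\|T_{ij}\|_2^2 .
\]
The following form of the small gain theorem is known \cite{LuSkelton,LLS,LLS2}.

\begin{lem}\label{L1}
We have $K\in\cK$ if and only if $K$ stabilizes the nominal system internally and $\rho(M_{\cI\cI})<1$. In that case the stationary powers $q_j=\E u_j^2$ and the cost $J(K)=\lim_k\E|z(k)|^2$ satisfy
\[
q=M_{\cI0}+M_{\cI\cI}q,\qquad J(K)=M_{00}+M_{0\cI}q .
\]
\end{lem}
\begin{proof} See Appendix \ref{app1}. \end{proof}

\subsection{$H_2$ optimal control problem}

The problem is to find $J_{opt}=\inf_{K\in\cK}J(K)$ and a controller that attains or approaches it. For $S\subseteq\cI$, let
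\[
\varPi_S(z)=\begin{bmatrix}\bar A-zI&W_0&(W_j)_{j\in S}\\ \bar C_2&0&0\end{bmatrix}.
\]

\begin{assum}\label{A2}
\begin{enumerate}[i)]
\item $(\bar A,\bar B)$ is stabilizable and $(A,C_2)$ is detectable.
\item $(A,C_1)$ has no unobservable mode on the unit circle, and $P_{zu}$ has full column normal rank.
\item Each of $\varPi_\emptyset(z)$ and $\varPi_\cI(z)$ has constant rank on the unit circle.
\end{enumerate}
\end{assum}

Item i) is necessary for stabilization. For $m=1$, the rank condition in ii) only says that $P_{zu}\ne0$. Zeros off the unit circle and delays are unrestricted.

Choose $L_*$ with $A-L_*C_2$ Schur, and write
\[
[N_0\ N_1\ \cdots\ N_m]=C_2(zI-A+L_*C_2)^{-1}[B_1\ B_2],
\]
where $N_0$ corresponds to $B_1$ and $N_j$ to the $j$th column of $B_2$.

\begin{defn}
Channel $j$ is \emph{exposed} if there is a stable $\varTheta_j$ with $\varTheta_jN_j=N_j$ and $\varTheta_jN_i=0$ for all $i\ne j$. Otherwise it is \emph{hidden}. It is \emph{masked} if the $j$th column of $P_{yu}$ lies in the column span of $P_{yw}$ over the rational functions.
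\end{defn}

Thus an exposed channel can be isolated in the measurement, whereas a masked channel can be imitated by the disturbance. All channels are masked if every sensor has its own noise, or if $w$ includes an independent disturbance at every input. Let $\cE$ be the set of exposed channels, $\cH=\cI\setminus\cE$ and $h=|\cH|$. The proofs only use that the members of $\cE$ are exposed, so one may always take $\cE=\emptyset$ and treat every channel as hidden.

For $K\in\cK$ and $\delta\ge0$, define
\[
\lambda(K)^T=M_{0\cI}(I-M_{\cI\cI})^{-1},\qquad
q^\delta(K)=(I-M_{\cI\cI})^{-1}(M_{\cI0}+\delta\one_\cH),
\]
where $\one_\cH$ is the indicator vector of $\cH$. The \emph{sensitivity} $\lambda_j(K)$ is the cost of one more unit of power driving the noise of channel $j$. The penalized cost is
\begin{equation}\label{Jd}
J_\delta(K)=J(K)+\delta\sum_{j\in\cH}\lambda_j(K)=M_{00}+M_{0\cI}\,q^\delta(K).
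\end{equation}

\section{Mean-square $H_2$ optimal control}\label{S3}

Assumptions \ref{A1} and \ref{A2} are in force throughout this section.

\subsection{Coupled MAREs}

Let $\cT$ be the $H_2$ closure of the set of all $T(K)$ with $K$ nominally stabilizing. Let $\cT_s$ be the part of $\cT$ on which $\rho(M_{\cI\cI})<1$. The formulas above define $J$, $J_\delta$, $\lambda$ and $q^\delta$ on $\cT_s$. For $\ell\in\mathbb{R}^m_{\ge0}$, put
\[
\phi_j(T,\ell)=M_{0j}+\sum_{i\in\cI}\ell_iM_{ij},\qquad j=0,\dots,m .
\]
On $\cT_s$ we have $J=\phi_0(T,\lambda)$ and $\lambda_j=\phi_j(T,\lambda)$ for $j\in\cI$.

\begin{lem}\label{L2}
The set $\cT$ is affine. There is a constant $c\ge1$ such that the following hold for all $T\in\cT$.
\begin{enumerate}[i)]
\item $M_{0j}\ge1/c$ for $j\in\cI$.
\item If $j$ is masked, then column $j$ of $T$ is determined by column $0$, and $\phi_j(T,\ell)\le c(1+\phi_0(T,\ell))$ for all $\ell\ge0$.
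\item If $j$ is exposed, then replacing column $j$ of $T$ by column $j$ of any element of $\cT$ gives an element of $\cT$.
\end{enumerate}
\end{lem}
\begin{proof} See Appendix \ref{app2}. \end{proof}

\begin{lem}\label{L3}
Let $T\in\cT$ and $\ell\ge0$ satisfy $\phi_j(T,\ell)\le\ell_j$ for all $j\in\cI$. Then $T\in\cT_s$, $\lambda_j(T)\le\phi_j(T,\ell)$ for $j\in\cI$, and $J(T)\le\phi_0(T,\ell)$. If equality holds in the hypothesis for every $j$, then $\lambda(T)=\ell$.
\end{lem}
\begin{proof}
By Lemma \ref{L2}.i), $\ell>0$ and $\ell^TM_{\cI\cI}\le\ell^T-M_{0\cI}<\ell^T$. Hence $\rho(M_{\cI\cI})<1$. Multiplying by $(I-M_{\cI\cI})^{-1}\ge0$ gives $\lambda(T)\le\ell$, with equality in the stated case. The other claims follow because $\phi_j$ is nondecreasing in $\ell$.
\end{proof}

For $\lambda>0$, let $X=X(\lambda)\succeq0$ be the solution of
\begin{equation}\label{DX}
\begin{gathered}
X=\bar A^TX\bar A+\bar C_1^T\bar C_1-F^TRF,\qquad R=\diag(\lambda)+\bar D^T\bar D+\bar B^TX\bar B,\\
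F=-R^{-1}(\bar B^TX\bar A+\bar D^T\bar C_1),
\end{gathered}
\end{equation}
for which $\bar A+\bar BF$ is Schur. Call $p\in\mathbb{R}^\cH_{\ge0}$ \emph{admissible} if $p_j>0$ for every unmasked $j\in\cH$. Extend it by $p_j=1$ for $j\in\{0\}\cup\cE$. Let $Y\succeq0$ and $L$ solve
\begin{equation}\label{DY}
Y=\bar AY\bar A^T+\sum_{j=0}^mp_jW_j-LVL^T,\qquad V=\bar C_2Y\bar C_2^T,\qquad LV=\bar AY\bar C_2^T,
\end{equation}
with $\bar A-L\bar C_2$ Schur, and put $L_0=Y\bar C_2^TV^\dagger$. The controller $K_{p,\lambda}$, of order $n+m\tau$, is
\begin{equation}\label{K}
\xi(k+1)=\bar A\xi+\bar Bu+L(y-\bar C_2\xi),\qquad \hat x=\xi+L_0(y-\bar C_2\xi),\qquad u=F\hat x .
\end{equation}
Let $Y_j(p)$ be the covariance of $\bar x-\hat x$ in the nominal system when only $v_j$ is active and is unit white noise. That is,
\[
Y_j=(I-L_0\bar C_2)Z_j(I-L_0\bar C_2)^T,\qquad Z_j=(\bar A-L\bar C_2)Z_j(\bar A-L\bar C_2)^T+W_j .
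\]
Finally, define the following functions, which are affine in $X$:
\[
g_j(p,X)=d_j+\tr(XW_j)+\tr\big[(\bar A^TX\bar A+\bar C_1^T\bar C_1-X)Y_j(p)\big].
\]

\begin{lem}\label{L4}
For $\lambda>0$ and admissible $p$, the above solutions exist and $K_{p,\lambda}$ stabilizes the nominal system. Moreover, with $T=T(K_{p,\lambda})$:
\begin{enumerate}[i)]
\item $T$ is the unique minimizer of $\sum_{j=0}^mp_j\phi_j(\cdot,\lambda)$ over $\cT$.
\item $\phi_j(T,\lambda)=g_j(p,X(\lambda))$ for $j=0,\dots,m$.
\item For $j\in\cE$, this number equals $\gamma_j(\lambda):=\min_{T'\in\cT}\phi_j(T',\lambda)$, and $Y_j$ does not depend on $p$.
\end{enumerate}
\end{lem}
\begin{proof} See Appendix \ref{app4}. \end{proof}

Write $\lambda=(a,b)$, with $a$ indexed by $\cH$ and $b$ by $\cE$. The next lemma eliminates $b$.

\begin{lem}\label{L5}
Let $K_0\in\cK$ and $a>0$. The equation $b=\gamma_\cE(a,b)$ has a unique positive solution $b(a)$. It is the least positive $b$ with $b\ge\gamma_\cE(a,b)$ and the greatest with $b\le\gamma_\cE(a,b)$. It is the limit of the iteration $b\mapsto\gamma_\cE(a,b)$ started at $\one/c$, and
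\[
b(a)\le\max\{1,c\|a\|_\infty\}\,\lambda_\cE(K_0).
\]
\end{lem}
\begin{proof} See Appendix \ref{app5}. \end{proof}

A \emph{solution of the coupled MAREs} is a pair of an admissible $p$ and a $\lambda>0$ such that
\begin{align}
\lambda_j&=g_j(p,X(\lambda)),&&j\in\cI,\label{C1}\\
p_j&=q_j^\delta(K_{p,\lambda}),&&j\in\cH.\label{C2}
\end{align}
For fixed $p$, substituting \eqref{C1} into \eqref{DX} gives a MARE for $X$. Equation \eqref{C2} modifies \eqref{DY} in the same way. By Lemmas \ref{L3} and \ref{L4}, equation \eqref{C1} alone implies
\begin{equation}\label{auto}
K_{p,\lambda}\in\cK,\qquad \lambda(K_{p,\lambda})=\lambda,\qquad J(K_{p,\lambda})=g_0(p,X(\lambda)).
\end{equation}
In particular, the right side of \eqref{C2} is well defined.

\begin{thm}\label{T1}
Suppose that Assumptions \ref{A1} and \ref{A2} hold, together with one of the following conditions:
\begin{enumerate}[\quad(a)]
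\item $\delta>0$;
\item $\delta=0$ and every hidden channel is masked;
\item $\delta=0$, $m=1$, and $J_{opt}$ is less than the open-loop cost $\sum_{k\ge0}\|C_1A^kB_1\|_F^2\in[0,\infty]$.
\end{enumerate}
Then the following statements hold.
\begin{enumerate}[i)]
\item The plant is mean-square stabilizable if and only if \eqref{C1}--\eqref{C2} has a solution.
\item If it is stabilizable, then $J_\delta$ attains its minimum over $\cK$ at $K_{p,\lambda}$ for some solution $(p,\lambda)$. Hence this minimum is the least value of $g_0(p,X(\lambda))+\delta\sum_{j\in\cH}\lambda_j$ over all solutions. Also, $\min_\cK J_\delta\to J_{opt}$ as $\delta\downarrow0$.
\item If $h=0$, the observer \eqref{K} has gains $L,L_0$ that do not depend on $\lambda$, and \eqref{C1} is a single MARE with at most one solution.
\end{enumerate}
\end{thm}

\begin{proof}
Sufficiency in i) is \eqref{auto}. Statement iii) follows from \eqref{auto} and Lemmas \ref{L4}.iii) and \ref{L5}. Now let $\cK\ne\emptyset$. We minimize $J_\delta$ over $\cT_s$ and show that a minimizer has the required form.

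\emph{Step 1: bounded sensitivities.} Take a minimizing sequence and write $\lambda(T)=(a,b)$ for its terms. We claim that $a$ is bounded. In case (a), $\delta a_j\le J_\delta$. In case (b), $a_j\le c(1+J)$ by Lemma \ref{L2}.ii). In case (c), we have the identity of power series
\[
T_{00}=P_{zw}+P_{zu}HT_{10},\qquad H=\sum_i\mu_{1,i}z^{-i}.
\]
If $M_{10}\to0$ along a subsequence, each coefficient of $T_{00}$ tends to that of $P_{zw}$. By Fatou's lemma, $\liminf M_{00}$ is then at least the open-loop cost, a contradiction. So $M_{10}$ is eventually bounded away from zero, and $\lambda_1\le J/M_{10}$ is bounded.

Since $b\ge\gamma_\cE(a,b)$, Lemma \ref{L5} gives $\ell:=(a,b(a))\le\lambda(T)$. For each $j\in\cE$, replace column $j$ of $T$ by a column that attains $\gamma_j(\ell)$. The result $T'\in\cT$ satisfies $\phi_j(T',\ell)\le\ell_j$ for $j\in\cI$ and $\phi_0(T',\ell)\le J(T)$. By Lemma \ref{L3}, $J_\delta(T')\le J_\delta(T)$ and $\lambda(T')\le\ell$. By Lemma \ref{L5}, we now have a minimizing sequence along which all of $\lambda$ is bounded.

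\emph{Step 2: existence.} Along this sequence every $\phi_j(T,\lambda)$ is bounded and $\lambda\ge\one/c$, so $T$ is bounded in $H_2$. Pass to a subsequence on which $T$ converges weakly to $T^*$ and $\lambda\to\ell$. The closed affine set $\cT$ is weakly closed, and norms are weakly lower semicontinuous. Hence $T^*\in\cT$, $\phi_j(T^*,\ell)\le\ell_j$ for $j\in\cI$, and $\phi_0(T^*,\ell)+\delta\sum_{j\in\cH}\ell_j\le\inf J_\delta$. By Lemma \ref{L3}, $T^*$ is a minimizer.

The same compactness argument lets us choose, among all minimizers, one with least $\sum_j\lambda_j$. Call it $T^*$ and put $\lambda=\lambda(T^*)$. Then
\begin{equation}\label{expopt}
\phi_j(T^*,\lambda)=\gamma_j(\lambda),\qquad j\in\cE .
\end{equation}
Otherwise, replacing column $j$ would, by Lemma \ref{L3}, lower $\lambda_j$ without raising $J_\delta$ or any other sensitivity.

\emph{Step 3: stationarity.} Let $q=q^\delta(T^*)$ and $q_0=\lambda_0=1$. Differentiating \eqref{Jd} gives $\partial J_\delta/\partial M_{ij}=\lambda_iq_j$ for $0\le i,j\le m$. Since $\cT_s$ is open in $\cT$,
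\[
\sum_{j=0}^mq_j\sum_{i=0}^m\lambda_i\langle T^*_{ij},\varDelta_{ij}\rangle=0\qquad\text{for all }\varDelta\in\cT-\cT .
\]
For $j\in\cE$ the inner sum vanishes by \eqref{expopt}, so $q_j$ may be replaced by $1$ there. The vector $p=q_\cH$ is admissible: $p\ge\delta\one$ in case (a), all hidden channels are masked in case (b), and $M_{10}>0$ in case (c). Thus $T^*$ is a stationary point of the convex function $\sum_jp_j\phi_j(\cdot,\lambda)$ on $\cT$. Lemma \ref{L4} gives $T^*=T(K_{p,\lambda})$, and \eqref{C1}--\eqref{C2} follow.

Finally, $J_{opt}\le\min J_\delta\le J(K)+\delta\sum_{j\in\cH}\lambda_j(K)$ for every $K\in\cK$. This proves the limit in ii).
\end{proof}

\begin{rem}
Consider the setting of \cite[Theorem 1]{LLS}, with relative degrees $r_1,r_2$. We exclude the trivial case $P_{zu}=0$. We also exclude unit-circle zeros of $[P_{yw}\ P_{yu}]$ and of the noise spectrum, as a stable optimal observer requires. Then Assumption \ref{A2} holds. The matrix $N_o=[z^{r_1}N_0\ \ z^{r_2}N_1]$ is stable and has full column rank for $|z|\ge1$ and at infinity, so it has a stable left inverse $N_o^{-}$. The filter $\varTheta_1=N_o\diag(0,1)N_o^{-}$ shows that the channel is exposed. That setting is therefore the case $m=1$, $h=0$ of Theorem \ref{T1}(b), in different state coordinates. In general, separation fails only through the $h$ numbers $p_j$.
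\end{rem}

\subsection{Computation of a global optimum}

Section \ref{S5} shows that \eqref{C1}--\eqref{C2} can have many solutions, so a global search is needed. In this subsection we add the following hypothesis.

\begin{assum}\label{A3}
The matrix $\varPi_\cI(z)$ has full row rank on the unit circle, so that no measurement is redundant. The matrices in \eqref{plant} and the moments $\mu_j,\beta_j$ are rational, of total bit length $n_b$, and the set $\cE$ is given. An integer $\kappa\ge2$ is given for which the set
\[
\cK_\kappa=\{K\in\cK:\ J(K)\le\kappa,\ \lambda(K)\le\kappa\one\}
\]
is nonempty.
\end{assum}

For $\theta=(p,a)\in\mathbb{R}^{2h}_{>0}$ and $j\in\{0\}\cup\cH$, define
\[
\hat g_j(\theta)=g_j\big(p,X(a,b(a))\big),\qquad \hat Y(p)=\sum_{i=0}^mp_iY_i(p).
\]
The key point is that the $\hat g_j$ are analytic on a domain that does not depend on the plant.

\begin{lem}\label{L6}
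Each $\hat g_j$ extends holomorphically to $\{\operatorname{Re}\theta_i>0,\ 1\le i\le2h\}$. Let $\varGamma\ge1$ and $\theta=(p,a)\in[1/\varGamma,\varGamma]^{2h}$. If $|\theta_i'-\theta_i|\le\theta_i/4$ for all $i$, then
\[
|\hat g_j(\theta')|\le c_1\varGamma\,\big(1+\|X(a,b(a))\|\big)\big(1+\|\hat Y(p)\|\big),
\]
where $c_1$ is polynomial in the dimensions and the norms of the data.
\end{lem}
\begin{proof} See Appendix \ref{app6}. \end{proof}

\begin{lem}\label{L7}
The constant $c$ can be taken to be $2^{\mathrm{poly}(n_b)}$. For $(p,a)\in[1/\varGamma,\varGamma]^{2h}$ and $\ell=(a,b(a))$, the norms of $X(\ell)$ and $\hat Y(p)$ are at most $2^{\mathrm{poly}(n_b,\log\kappa,\log\varGamma)}$. If $(p,a)$ is rational and $\eta\in(0,1)$, one can compute
\begin{enumerate}[i)]
\item the numbers $g_j(p,X(\ell))$ to within $\eta$, and
\item a nominally stabilizing controller $K$ of the form \eqref{K}, with rational gains, such that $\phi_j(T(K),\ell)\le g_j(p,X(\ell))+\eta$ for $j=0,\dots,m$.
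\end{enumerate}
The time is polynomial in $n_b$, $\log\kappa$, $\log(1/\eta)$ and the bit length of $(p,a)$.
\end{lem}
\begin{proof} See Appendix \ref{app7}. \end{proof}

\begin{thm}\label{T2}
Fix $h$. There is an algorithm that, under Assumptions \ref{A1}--\ref{A3} and for any $\varepsilon\in(0,1)$, returns a rational controller $K\in\cK$ of order $n+m\tau$ with
\[
J(K)\le\inf_{K'\in\cK_\kappa}J(K')+\varepsilon .
\]
Its running time, in bit operations, is polynomial in $n_b$, $\log\kappa$ and $\log(1/\varepsilon)$. If every hidden channel is masked, then $J(K)\le J_{opt}+\varepsilon$.
\end{thm}

\begin{proof}
Call a quantity \emph{moderate} if it has an a priori bound $2^{\mathrm{poly}(n_b,\log\kappa,\log(1/\varepsilon))}$. Take $\varepsilon$ to be a power of $2$, and set
\[
\delta=\frac{\varepsilon}{2(h+1)c(\kappa+1)},\qquad \eta=\frac{\varepsilon}{64c(\kappa+1)} .
\]
Let $J_*$ be the infimum of $J(K')$ over all $K'\in\cK$ with $J(K')\le\kappa$ and $\lambda_j(K')\le c(\kappa+1)$ for $j\in\cH$. This class contains $\cK_\kappa$. If every hidden channel is masked, then $J_*=J_{opt}$ by Lemma \ref{L2}.ii). So it suffices to achieve $J(K)\le J_*+\varepsilon$.

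\emph{Step 1: a bounded search region.} We have $\min J_\delta\le J_*+\varepsilon/2\le\kappa+1$. Let $(p^*,\lambda^*)$ be an optimal solution from Theorem \ref{T1}(a). By Lemmas \ref{L4}.iii) and \ref{L5}, $\lambda^*=(a^*,b(a^*))$. At $\theta^*=(p^*,a^*)$ we therefore have
\begin{equation}\label{star}
\hat g_j(\theta^*)=a^*_j\quad(j\in\cH),\qquad \hat g_0(\theta^*)\le J_*+\varepsilon/2 .
\end{equation}
By \eqref{Jd} and Lemma \ref{L2}.i),
\[
\delta\le p^*_j\le c(\kappa+1),\qquad 1/c\le a^*_j\le(\kappa+1)/\delta .
\]
Thus $\theta^*\in[1/\varGamma,\varGamma]^{k}$, where $k=2h$ and $\varGamma$ is a moderate power of $2$. By Lemmas \ref{L6} and \ref{L7}, a moderate number $B\ge1$ bounds the $\hat g_j$ on all polydiscs of relative radius $1/4$ centered in this region.

\emph{Step 2: polynomial approximation.} Cut each dyadic interval of $[1/\varGamma,\varGamma]$ into $2^{k+2}$ equal parts. This divides the region into $O((\log\varGamma)^k)$ boxes. Each box lies in the polydisc about its center, shrunk by the factor $2^{-k-1}$. By Cauchy's estimate, the homogeneous Taylor term of degree $i$ is at most $B2^{-(k+1)i}$ on the box. So the Taylor polynomial of degree less than $\nu$ has error at most $2B2^{-(k+1)\nu}$.

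Interpolation at $\nu$ equally spaced nodes on an interval has sup-norm operator norm at most $2^\nu$, because the Lagrange basis polynomials are bounded by binomial coefficients. Tensor interpolation on the box therefore has norm at most $2^{k\nu}$. It reproduces the Taylor polynomial, so its error is at most $4B2^{-\nu}$. Take $\nu=\lceil\log_2(8B/\eta)\rceil$, and compute the node values to within $\eta2^{-k\nu-1}$ by Lemma \ref{L7}. In polynomial time we obtain, on each box, rational polynomials $P_j$ with $|P_j-\hat g_j|\le\eta$.

\emph{Step 3: global search.} Over all boxes, minimize $P_0(\theta)$ subject to $P_j(\theta)\le a_j+\eta$ for $j\in\cH$. By \eqref{star}, $\theta^*$ is feasible. In a fixed number of variables, feasibility of a system of rational polynomial inequalities is decidable in time polynomial in their number, degree and bit length \cite{Renegar}. Bisect on the objective value to accuracy $\eta$, and then bisect on the coordinates while keeping feasibility. By Cauchy's estimate the $\hat g_j$ have a moderate Lipschitz constant. Hence polynomially many steps give a rational $\theta=(p,a)$ with
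\[
\hat g_j(\theta)\le a_j+3\eta\quad(j\in\cH),\qquad \hat g_0(\theta)\le\hat g_0(\theta^*)+4\eta .
\]

\emph{Step 4: exact stability.} Let $\ell=(a,b(a))$, and let $K$ be the controller of Lemma \ref{L7}, with $T=T(K)$. Since $g_j(p,X(\ell))=\ell_j$ for $j\in\cE$, we have
\[
\phi_j(T,\ell)\le\ell_j+4\eta\quad(j\in\cI),\qquad \phi_0(T,\ell)\le\hat g_0(\theta^*)+5\eta .
\]
Put $\zeta=8c\eta\le1$. By Lemma \ref{L2}.i), for $j\in\cI$,
\[
\phi_j(T,(1+\zeta)\ell)=(1+\zeta)\phi_j(T,\ell)-\zeta M_{0j}\le(1+\zeta)\ell_j+8\eta-\zeta/c=(1+\zeta)\ell_j .
\]
Lemmas \ref{L1} and \ref{L3} now give $K\in\cK$ and
\[
J(K)\le(1+\zeta)(\hat g_0(\theta^*)+5\eta)\le J_*+\varepsilon/2+\zeta(\kappa+1)+10\eta\le J_*+\varepsilon.\qedhere
\]
\end{proof}

\begin{rem}
The number $m$ of channels is not fixed in Theorem \ref{T2}. For a given plant and $\kappa$, the interpolation uses $O(\log^{2h}(1/\varepsilon))$ Riccati equations and MAREs, because $Y$ depends only on $p$ and $X$ only on $a$. The infimum over $\cK_\kappa$ decreases to $J_{opt}$ as $\kappa\to\infty$. It equals $J_{opt}$ for large $\kappa$ whenever an optimal controller exists, as in Theorem \ref{T1}(c).

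If no $\kappa$ is known, one can run the algorithm under its time bound for $\kappa=2,4,16,\dots$ and test each output exactly by Lemma \ref{L1}. For a stabilizable plant this finds a stabilizing controller in time polynomial in $n_b$ and the logarithm of the least valid $\kappa$. It does not certify that a plant is unstabilizable.
\end{rem}

\section{Application to NCSs}\label{S4}

Suppose that the packet $u_j(k)$ is delayed by $t_j(k)\in\{0,\dots,\tau\}$ steps or is lost. The delays are independent over $j$ and $k$ and independent of $w$, and $\Pr\{t_j(k)=i\}=\pi_{j,i}$. As in \cite{LLS,LLS2}, the receiver adds up the arriving packets, with weight $\alpha_{j,i}$ for delay $i$. Then
\[
\mu_{j,i}=\alpha_{j,i}\pi_{j,i},\qquad \beta_j=\diag(\alpha_{j,i}^2\pi_{j,i})_{i}-\mu_j\mu_j^T .
\]
The analog erasure channel is the case $\tau=0$.

\begin{cor}
Suppose that every $\beta_j\ne0$, that Assumption \ref{A2}.i)--ii) holds, and that $\left[\begin{smallmatrix}A-zI&B_1\\C_2&0\end{smallmatrix}\right]$ has full row rank on the unit circle. If the NCS is mean-square stabilizable, then it has an optimal LTI controller of order $n+m\tau$. For fixed $m$ and rational data, any rational $K_0\in\cK$ can be improved to a controller of cost at most $J_{opt}+\varepsilon$. The time is polynomial in $\log(1/\varepsilon)$ and the bit lengths of the data and of $K_0$.
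\end{cor}
\begin{proof}
Both $\varPi_\emptyset$ and $\varPi_\cI$ have full row rank on the unit circle, and every channel is masked. The numbers $J(K_0)$ and $\lambda_j(K_0)$ are found from linear equations, so they give a $\kappa$ of polynomial bit length. Apply Theorems \ref{T1}(b) and \ref{T2} with $\cE=\emptyset$.
\end{proof}

\section{An example with many local minima}\label{S5}

Here a local minimum of $J$ on $\cK$ is understood with respect to the $H_2$ distance between the closed-loop maps $T(K)$. Controllers of all orders compete.

\begin{thm}\label{T3}
For every $N\ge1$ and $\varepsilon>0$, there is a plant with one masked erasure channel that satisfies Assumptions \ref{A1} and \ref{A2} and has the following properties. The cost has $N$ local minima, each with $J\ge1/2$, and these give $N$ distinct solutions of \eqref{C1}--\eqref{C2} with $\delta=0$. However, $J_{opt}\le\varepsilon$.
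\end{thm}

\begin{proof}
Fix $0<s<\min\{1,\varepsilon/3\}$. Let $u_d=\omega u$, where $\omega=1+s$ with probability $1/(1+s)$ and $\omega=0$ otherwise. Then $\omega$ has mean $1$ and variance $s$. For a large integer $\nu$ and $i=1,\dots,N+1$, define
\[
\alpha_i=\nu^{-3^i},\qquad t_1=1,\quad t_{i+1}=t_i+\alpha_i^{-2},\qquad \sum_{l\le i}\sigma_l^{-2}=\alpha_i^{-3}.
\]
Let $w=(r,e,n_1,\dots,n_{N+1})$ and $\upsilon=u_d+\sqrt\eta\,e$, where $\eta>0$ is small. The plant consists of an integrator and shift registers:
\[
\chi(k+1)=\chi(k)+\upsilon(k),\qquad z(k)=\chi(k)-r(k-2).
\]
The components of $y(k)$ are
\[
r(k-1),\qquad \upsilon(k-t_i)+\sigma_in_i(k-t_i)\quad(1\le i\le N+1),\qquad \chi(k+1-t_{N+2}).
\]
The only nonzero mode is the integrator. It is controllable, and it is observable from both $y$ and $z$. The matrix $P_{yw}$ is square, and $\det(zI-A)\det P_{yw}$ is a nonzero multiple of a power of $z$. Hence Assumption \ref{A2} holds and the channel is masked.

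By Lemma \ref{L1}, a controller with power $\E u^2=p$ has the same cost and power as in the additive model where $\upsilon-u$ is white with variance $q=sp+\eta$. In that model, a disturbance sample of age $t\in[t_i,t_{i+1})$ is known with error variance $(q^{-1}+\alpha_i^{-3})^{-1}$. Samples of age at least $t_{N+2}$ are known exactly. So the best linear estimate $\hat\chi$ of $\chi$ has error variance
\[
\varUpsilon(q)=\sum_{i=1}^{N+1}\frac{\alpha_iq}{q+\alpha_i^3}.
\]
It obeys $\hat\chi(k+1)=\hat\chi(k)+u(k)+\iota(k+1)$, where the innovation $\iota$ is white, has variance $q$, and is uncorrelated with $r$. Also,
\[
\E z(k+1)^2=\E\big(\hat\chi(k)+u(k)-r(k-1)\big)^2+q+\varUpsilon(q).
\]
For $f\in(0,1)$ and $\ell=(1-f)/f^2$, the scalar Riccati equation $S=\ell(1+S)/(1+S+\ell)$ has the positive solution $S=1/f-1$. Therefore $\E z^2+\ell\,\E u^2$ is minimized by
\[
u(k)=-f\hat\chi(k)+f^2r(k-1),
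\]
for which
\[
\E\hat\chi^2=\frac{q+f^4}{f(2-f)},\qquad \E u^2=\frac{fq+2f^4}{2-f},\qquad \E z^2=1-2f^2+\E\hat\chi^2+\varUpsilon(q).
\]
The equation $\E u^2=p$ has the solution
\[
p(f)=\frac{\eta f+2f^4}{2-(1+s)f},
\]
which is continuous and strictly increasing in $f$. Let $K_f$ be the resulting controller, and let $\varPsi(f)$ be the value of $\E z^2$ at $q=sp(f)+\eta$. Since $p(f)=M_{10}+M_{11}p(f)$ with $M_{10}>0$, we have $K_f\in\cK$ and $J(K_f)=\varPsi(f)$. By the minimizing property, every $K\in\cK$ with power $p(f)$ has $J(K)\ge\varPsi(f)$. The power depends continuously on $T(K)$. Hence each local minimum of $\varPsi$ gives a local minimum of $J$. By Step 3 in the proof of Theorem \ref{T1}, it also gives a solution of \eqref{C1}--\eqref{C2} with $p=p(f)$.

First put $\eta=0$, so that
\[
\varPsi(f)=1-2f^2+\frac{(1+s)f^3}{2-(1+s)f}+\varUpsilon(q),\qquad q=\frac{2sf^4}{2-(1+s)f}.
\]
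For large $\nu$ we have the following three estimates.
\begin{enumerate}[i)]
\item At $f=\alpha_i^{3/4}$, we have $q\ge s\alpha_i^3$. So $\varPsi-1\ge\alpha_is/(1+s)-2\alpha_i^{3/2}>0$.
\item At $f=\alpha_i$, we have $\varUpsilon(q)\le q\sum_{l\le i}\alpha_l^{-2}+\sum_{l>i}\alpha_l=(s+o(1))\alpha_i^2$. So $\varPsi-1\le(s-2+o(1))\alpha_i^2<0$.
\item At $f=1-s$, we have $\varPsi\le2s+\sum_i\alpha_i<\varepsilon$.
\end{enumerate}
These finitely many strict inequalities persist for small $\eta>0$. Since $\alpha_{i+1}^{3/4}<\alpha_i<\alpha_i^{3/4}$, the function $\varPsi$ has a local minimum in each interval $(\alpha_{i+1}^{3/4},\alpha_i^{3/4})$, $i=1,\dots,N$. On these intervals $\varPsi\ge1-2f^2\ge1/2$, whereas $J_{opt}\le\varPsi(1-s)<\varepsilon$.
\end{proof}

\begin{rem}
The argument also works for $\eta=0$ after deleting $e$. The channel is then no longer masked, and the map from $(w,u_d)$ to $y$ is square, invertible and minimum-phase. For a vector disturbance, these properties alone therefore do not prevent local minima. The order of the example grows rapidly with $N$. Its weights and noise covariances are singular, so it lies outside the positive definite setting of \cite{Gravell}.
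\end{rem}

\section{Conclusion}\label{S6}

The optimal design of \cite{LLS} has been extended to several channels and to plants whose measurement map is neither minimum-phase nor left-invertible. The single MARE becomes a coupled system with one observer parameter for each hidden channel. This system can have many solutions. For a fixed number of hidden channels, the design can still be solved globally in polynomial time, in the sense of Theorem \ref{T2}.

The degree of the polynomial grows with $h$. Attainment of the unpenalized optimum is proved only in cases (b) and (c) of Theorem \ref{T1}. Correlated channels, and time-varying or nonlinear controllers, are not covered.

\appendix

\section{Proof of Lemma \ref{L1}}\label{app1}

Let $A_c$ be the nominal closed-loop matrix, and write $u_j=c_jx_c$ in terms of the closed-loop state $x_c$. By independence, the second moment of $x_c$ evolves by
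\[
S\mapsto A_cSA_c^T+\mathcal N(S)+\tilde W_0,\qquad \mathcal N(S)=\sum_{j\in\cI}(c_jSc_j^T)\tilde W_j,
\]
where $\tilde W_j=\diag(W_j,0)$. Both $\mathcal L(S)=A_cSA_c^T$ and $\mathcal N$ preserve the semidefinite cone. For such maps, $\rho(\mathcal L+\mathcal N)<1$ if and only if $\rho(\mathcal L)<1$ and $\rho((I-\mathcal L)^{-1}\mathcal N)<1$ \cite{Damm}. Since $M_{ij}=c_i(I-\mathcal L)^{-1}(\tilde W_j)c_i^T$ for $i\in\cI$, the map $(I-\mathcal L)^{-1}\mathcal N$ has the same nonzero eigenvalues as $M_{\cI\cI}$. The stationary moment is $(I-\mathcal L)^{-1}(\tilde W_0+\sum_jq_j\tilde W_j)$, which gives the two formulas.

\section{Proof of Lemma \ref{L2}}\label{app2}

Put $\psi_j=[1\ z^{-1}\cdots z^{-\tau}]\beta_j^{1/2}\ne0$. The Youla parametrization \cite{Zhou}, with observer gain $L_*$ padded by zeros, gives
\begin{equation}\label{youla}
T(K)=T^{(1)}+T^{(2)}Q\,\tilde N,\qquad \tilde N=[N_0\ \ N_1\psi_1\ \cdots\ N_m\psi_m].
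\end{equation}
Here $T^{(1)}$ and $T^{(2)}$ are fixed and stable, and $Q$ ranges over all stable matrices. So $\cT$ is affine. It suffices to prove i)--iii) for the maps \eqref{youla}, since the arguments pass to $H_2$ limits.

i) A left-invertible system of order $n$ has a left inverse with delay at most $n$ \cite{SM}. Hence there is a matrix $\varXi$ with $u_d(i)=\varXi\,(z(i),\dots,z(i+n))$ whenever $x(i)=0$ and $w=0$. Let $i\in\{0,\dots,\tau\}$ be the least index with $(\beta_j)_{ii}>0$. Apply a unit impulse to $v_j$ in the direction of the $i$th row of $\beta_j^{1/2}$. Then $x$ and $u$ vanish up to time $i$, and $|u_d(i)|^2=(\beta_j)_{ii}$. Thus $M_{0j}\ge(\beta_j)_{ii}/\|\varXi\|^2$.

ii) If $j$ is masked, then $\varPi_{\{j\}}$ and $\varPi_\emptyset$ have the same normal rank. By Assumption \ref{A2}.iii), they have the same range at every point of the unit circle, and $\varPi_\emptyset^\dagger$ is continuous there. So there are bounded functions $\xi_j,U_j$ on the circle with
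\[
(zI-\bar A)\xi_j+E_0U_j=E_j\beta_j^{1/2},\qquad \bar C_2\xi_j=0 .
\]
For any nominally stabilizing controller, the frequency response to $v_j=I$, $w=-U_j$ is $\bar x=\xi_j$, $y=0$, $u=0$. Therefore
\[
T_{ij}=T_{i0}U_j\quad(i\in\cI),\qquad T_{0j}=T_{00}U_j+\bar C_1\xi_j+G_j\beta_j^{1/2},
\]
and both claims follow.

iii) Given parameters $Q$ and $Q'$ in \eqref{youla}, use $Q+(Q'-Q)\varTheta_j$.

\section{Proof of Lemma \ref{L4}}\label{app4}

We use the following result on possibly singular discrete-time Riccati equations \cite{TS}. If the pair is stabilizable and the system pencil has constant rank on the unit circle, then there is a unique semidefinite solution that admits a stabilizing gain. It applies to \eqref{DX} by Assumption \ref{A2}.i)--ii). Its dual applies to \eqref{DY}: the relevant pencil has the same range as $\varPi_\cI(z)$ on the circle, because only masked columns can be missing. The nominal closed-loop poles are the eigenvalues of $\bar A+\bar BF$ and of $\bar A-L\bar C_2$.

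Completing the square in the impulse response gives, for every nominally stabilizing $K$,
\[
\phi_j(T(K),\lambda)=d_j+\tr(XW_j)+\big\|v_j\mapsto R^{1/2}(u-F\bar x)\big\|_2^2 .
\]
For $K_{p,\lambda}$ the last term is $\tr(F^TRFY_j)$. This proves ii).

Now let the $v_j$ be uncorrelated white noises with covariances $p_jI$. By \eqref{DY}, the error $\bar x-\hat x$ is orthogonal to the present and past innovations $y-\bar C_2\xi$. For any nominally stabilizing controller, $u-F\hat x$ is a stable function of these innovations. So $u=F\hat x$ is optimal. Strict convexity determines the columns with $p_j>0$, and Lemma \ref{L2}.ii) determines the others. This proves i).

For $j\in\cE$, column $j$ can be changed on its own and has weight $p_j=1$. It must therefore attain $\gamma_j(\lambda)$. Similarly, the error maps of all stable observers form an affine set $\{T^{(3)}+Q\tilde N\}$ that does not depend on $p$. By the orthogonality above, for every vector $x_0$,
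\begin{equation}\label{kal}
x_0^T\Big(\sum_{i=0}^mp_iY_i(p)\Big)x_0=\min_Q\sum_{i=0}^mp_i\big\|x_0^T(T^{(3)}+Q\tilde N)_i\big\|_2^2,
\end{equation}
where the subscript $i$ selects the block column. Using $\varTheta_j$ again, $x_0^TY_jx_0$ is the minimum of the $j$th term alone. It is thus independent of $p$.

\section{Proof of Lemma \ref{L5}}\label{app5}

Each $\gamma_j$ is nondecreasing, concave, continuous on the open orthant, and at least $1/c$. The iterates from $\one/c$ therefore increase, and they stay below every positive $b$ with $b\ge\gamma_\cE(a,b)$. Let $\lambda^0=\lambda(K_0)\ge\one/c$ and $t=\max\{1,c\|a\|_\infty\}$. Then $a\le t\lambda^0_\cH$, so
\[
\gamma_j(a,t\lambda^0_\cE)\le\phi_j(T(K_0),t\lambda^0)\le t\lambda^0_j .
\]
Hence the iterates converge to a fixed point $b(a)\le t\lambda^0_\cE$, and it has the stated minimality property.

Let $b^*>0$ be any fixed point, and let $T$ attain all the $\gamma_j(a,b^*)$, $j\in\cE$. Then $b^{*T}=r^T+b^{*T}M_{\cE\cE}$, where $r^T=M_{0\cE}+a^TM_{\cH\cE}>0$. So $\rho(M_{\cE\cE})<1$. If $b\le\gamma_\cE(a,b)$, then $b^T\le r^T+b^TM_{\cE\cE}$, and hence $b\le b^*$. This proves maximality and uniqueness.

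\section{Proof of Lemma \ref{L6}}\label{app6}

Let $\cP$ be the class of nonnegative functions on a positive orthant that extend holomorphically, with nonnegative real part, to the product of right half-planes. We need three facts.

First, let $\mathcal A$ be a nonempty affine subspace of a direct sum of real Hilbert spaces. Then
\[
f(t)=\inf_{v\in\mathcal A}\Big(\|v_0\|^2+\sum_it_i\|v_i\|^2\Big)
\]
belongs to $\cP$. To see this, write the closure of $\mathcal A$ as $v^0+\mathcal A_0$ and complexify. Let $P$ be the orthogonal projection onto $\mathcal A_0$, and let $\mathcal D(t)=\diag(I,t_1I,\dots)$. When all $\operatorname{Re}t_i>0$, the operator $P\mathcal D(t)|_{\mathcal A_0}$ is coercive and so has a holomorphic inverse. Hence there is a holomorphic $v(t)\in v^0+\mathcal A_0$ with $P\mathcal D(t)v(t)=0$. The function
\[
\langle\mathcal D(t)v(t),v^0\rangle=\langle\mathcal D(t)v(t),v(t)\rangle
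\]
is holomorphic by its first form and has nonnegative real part by its second. For real $t$ it equals $f(t)$.

Second, $\cP$ is closed under finite pointwise limits, by the theorems of Montel and Vitali. It is also closed under substitution of positive members of $\cP$ for variables. Indeed, such members have strictly positive real part by the minimum principle.

Third, if $f\in\cP$, $t$ is real and $|t_i'-t_i|\le t_i/2$ for all $i$, then $|f(t')|\le3f(t)$. This is Carath\'eodory's inequality for $\zeta\mapsto f(t+2\zeta(t'-t))$ on the unit disc, evaluated at $\zeta=1/2$.

The first fact applies to each $\gamma_j$. It applies to $x_0^TX(\lambda)x_0$, which is the least value of $\sum_k(|z|^2+\sum_i\lambda_iu_i^2)$ over square-summable nominal trajectories from $x_0$. By \eqref{kal}, it also applies to $x_0^T\hat Y(p)x_0$. By the second fact and the iteration in Lemma \ref{L5}, the components of $b(a)$ lie in $\cP$. So does $x_0^TX(a,b(a))x_0$. By polarization and the third fact, the entries of $X(a,b(a))$ and $\hat Y(p)$ are holomorphic. On the polydisc of relative radius $1/2$ they are bounded by a constant times $\|X\|$ and $\|\hat Y\|$ at the center.

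By \eqref{kal}, $\hat Y(p')\preceq\sum_ip_i'Y_i(p)$, with equality at $p'=p$. Hence $Y_j=\partial\hat Y/\partial p_j$ for $j\in\cH$. For $j\in\cE$, the matrix $Y_j\preceq\hat Y$ is constant. Finally, $Y_0=\hat Y-\sum_{j\in\cI}p_jY_j$. Cauchy's estimate on the polydisc of relative radius $1/4$ and the definition of $g_j$ complete the proof.

\section{Proof of Lemma \ref{L7}}\label{app7}

In this appendix, \emph{moderate} means at most $2^{\mathrm{poly}}$ in the size of the data under discussion. We use two standard tools.

Suppose that a rational matrix pencil has constant rank $r$ on the unit circle. The sum of the squared moduli of its $r\times r$ minors is a positive trigonometric polynomial whose coefficients have polynomial bit length. By univariate root bounds \cite{BPR}, the reciprocal of its minimum is moderate. So the pseudoinverse of the pencil is moderate on the circle.

The second tool is the ellipsoid method \cite[Ch.~4]{GLS}. It maximizes a linear function over a convex body to accuracy $\eta$ in polynomial time, given an inner ball, an outer ball and a weak membership test.

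\emph{The constant $c$.} The matrix $\varXi$ in Appendix \ref{app2} solves a rational linear system of polynomial size. The functions $\xi_j$ and $U_j$ are bounded by the first tool. Hence $c$ is moderate.

\emph{One Riccati equation.} Both \eqref{DX} and the transpose of \eqref{DY} describe a linear-quadratic problem for a stabilizable pair $(\mathsf A,\mathsf B)$ with a weight $\mathsf Q\succeq0$ on $(x,u)$. The pencil $[\mathsf A-zI\ \ \mathsf B]$ stacked on $\mathsf Q$ has full column rank on the circle. For \eqref{DY} this is where Assumption \ref{A3} is used. By the first tool and Parseval's identity, every square-summable trajectory satisfies
\begin{equation}\label{coer}
\sum_k\big(|x(k)|^2+|u(k)|^2\big)\le c_2\big(|x(0)|^2+\text{cost}\big)
\end{equation}
with $c_2$ moderate. Deadbeat pole placement on the controllable part gives a rational stabilizing gain of polynomial size. Its cost solves a Lyapunov equation, so the stabilizing solution $\mathsf X$ is moderate.

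Let $\mathsf F$ be the optimal gain and $\mathsf R$ the matrix inverted in its formula. Applying \eqref{coer} to optimal trajectories shows that $\mathsf F$ and $\sum_k\|(\mathsf A+\mathsf B\mathsf F)^k\|^2$ are moderate. Applying it with $x(0)=0$, an arbitrary $u(0)$ and optimal control afterwards gives $\mathsf R\succeq I/c_2$. It also shows that adding $\eta I$ to $\mathsf Q$ raises $\mathsf X$ by at most $\eta c_2(I+\mathsf X)$.

The solution for the weight $\mathsf Q+\eta I$ is the greatest symmetric $\mathsf X'$ that satisfies
\[
[\mathsf A\ \ \mathsf B]^T\mathsf X'[\mathsf A\ \ \mathsf B]-\diag(\mathsf X',0)+\mathsf Q+\eta I\succeq0 .
\]
The feasible set contains the ball of radius $\eta/(1+\|[\mathsf A\ \ \mathsf B]\|^2)$ about zero. Intersect it with a moderate ball that contains its greatest element, and maximize the trace. This approximates $\mathsf X$, and hence the gains, to any accuracy in polynomial time.

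By the preceding bounds, the closed-loop Lyapunov operators have moderate inverses. So errors in $F,L,L_0$ below the reciprocal of a moderate number preserve nominal stability. They change $Y_j$ and $M$ by at most a moderate multiple of the error. This proves i) and ii) with any rational $\lambda>0$ in place of $\ell$.

\emph{The vector $b(a)$.} By Lemma \ref{L5}, $1/c\le b_j(a)\le c\varGamma\kappa$. The stated bounds on $X(\ell)$ and $\hat Y(p)$ follow by monotonicity in the weights. The set
\[
\{b\ge\one/(2c):\ b\le\gamma_\cE(a,b)\}
\]
is convex, contains the cube $[1/(2c),1/c]^\cE$, and has $b(a)$ as its greatest element. The function $\gamma_\cE$ can be evaluated to any accuracy by Lemma \ref{L4}.iii). Moreover,
\[
\gamma_j(a,tb)\ge t\gamma_j(a,b)+(1-t)/c\qquad(0<t\le1).
\]
So if $b\ge\one/(2c)$ violates the inequalities by at most $\eta<1/c$, then the entrywise maximum of $(1-c\eta)b$ and $\one/(2c)$ lies in the set. This gives a weak membership test. Maximizing $\sum_jb_j$ then approximates $b(a)$ in polynomial time.

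Finally, $X(\lambda)$ has a moderate Lipschitz constant near $\ell$, by Cauchy's estimate and Appendix \ref{app6}. The entries of $M$ are moderate as well. It therefore suffices to use a rational $\lambda$ close to $\ell$.

\begin{thebibliography}{99}
\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy, \emph{Algorithms in Real Algebraic Geometry}, 2nd ed., Springer, 2006.
\bibitem{BH} D. S. Bernstein and W. M. Haddad, Optimal projection equations for discrete-time fixed-order dynamic compensation of linear systems with multiplicative white noise, \emph{Int. J. Control} 46, 1987.
\bibitem{Bess} M. F. Bessmertny\u{\i}, On realizations of rational matrix functions of several complex variables, \emph{Oper. Theory Adv. Appl.} 134, 2002.
\bibitem{Damm} T. Damm, \emph{Rational Matrix Equations in Stochastic Control}, Springer, 2004.
\bibitem{DK} W. L. De Koning, Compensatability and optimal compensation of systems with white parameters, \emph{IEEE Trans. Automat. Control} 37, 1992.
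\bibitem{Elia} N. Elia, Remote stabilization over fading channels, \emph{Systems Control Lett.} 54, 2005.
\bibitem{GP} K. Golden and G. Papanicolaou, Bounds for effective parameters of heterogeneous media by analytic continuation, \emph{Comm. Math. Phys.} 90, 1983.
\bibitem{Gravell} B. Gravell, M. Gargiani, J. Lygeros and T. H. Summers, Policy iteration for multiplicative noise output feedback control, arXiv:2203.17165, 2022.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver, \emph{Geometric Algorithms and Combinatorial Optimization}, Springer, 1988.
\bibitem{JRB} E. Johannesson, A. Rantzer and B. Bernhardsson, Optimal linear control over channels with signal-to-noise ratio constraints, arXiv:1203.6741, 2012.
\bibitem{LLS} J. Li, J. Lu and W. Su, Optimal output feedback control of a class of linear systems with quasi-colored control-dependent multiplicative noise, arXiv:2109.01358, 2021.
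\bibitem{LLS2} J. Li, J. Lu and W. Su, Mean-square stability and stabilizability for LTI and stochastic systems connected in feedback, arXiv:2402.04074, 2024.
\bibitem{LuSkelton} J. Lu and R. E. Skelton, Mean-square small gain theorem for stochastic control: discrete-time case, \emph{IEEE Trans. Automat. Control} 47, 2002.
\bibitem{Renegar} J. Renegar, On the computational complexity and geometry of the first-order theory of the reals, Part I, \emph{J. Symbolic Comput.} 13, 1992.
\bibitem{SM} M. K. Sain and J. L. Massey, Invertibility of linear time-invariant dynamical systems, \emph{IEEE Trans. Automat. Control} 14, 1969.
\bibitem{Silva} E. I. Silva and S. A. Pulgar, Control of LTI plants over erasure channels, \emph{Automatica} 47, 2011.
\bibitem{SuChen} W. Su, J. Chen, M. Fu and T. Qi, Control under stochastic multiplicative uncertainties: Part II, optimal design for performance, \emph{IEEE Trans. Automat. Control} 62, 2017.
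\bibitem{SuNMP} W. Su, J. Lu, Y. Wu, M. Fu and J. Chen, Mean-square stabilizability via output feedback for non-minimum phase networked feedback systems, arXiv:1810.12818, 2018.
\bibitem{TS} H. L. Trentelman and A. A. Stoorvogel, Sampled-data and discrete-time $H_2$ optimal control, \emph{SIAM J. Control Optim.} 33, 1995.
\bibitem{Zhou} K. Zhou, J. C. Doyle and K. Glover, \emph{Robust and Optimal Control}, Prentice Hall, 1996.
\end{thebibliography}

\end{document}
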